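# Online learning of quantum states under unknown spectral structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning of quantum states, a learner predicts the outcomes of adversarially chosen measurements and competes with the best fixed state. Bansal and Liu showed that a known bound $B$ on the Frobenius norms of the effects gives regret of order $L\sqrt{T\ln(1+B^2)}$ over $T$ rounds with $L$-Lipschitz losses.

We remove both the norm bound and the prior knowledge. On every sequence of $n$-qubit effects, one parameter-free learner comes within a factor $O(\alpha(n))$ of the minimax regret of a learner who is told all the spectra in advance, where $\alpha$ is the inverse Ackermann function. We prove that this factor is unavoidable, and we determine the benchmark itself up to universal constants. The same learner is minimax optimal up to a universal constant on every unitarily invariant class of effects. On some classes this reduces the Frobenius bound from $L\sqrt{nT}$ to $L\sqrt T$.

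## 1 Introduction

Often a description of a quantum state is needed only to predict measurement statistics, and this is far cheaper than full tomography. Aaronson, Chen, Hazan, Kale and Nayak [ACH+18] showed that such prediction remains possible when an adversary supplies the measurements one at a time: on $n$ qubits the regret is $O(L\sqrt{nT})$. Bansal and Liu [BL26] replaced $n$ by $\ln(1+B^2)$ under the promise that every effect has Frobenius norm at most $B$. They also proved that this is optimal under that promise.

**Structure beyond a norm bound.** Such a promise describes an experiment only coarsely. Independent readout errors turn a rank-one test into an effect of exponentially large Frobenius norm. One high-rank round can determine $B$ for a whole run. The learner may also have no idea which measurements are coming. This raises the following question.

> *How much regret do the spectra of the measurements force, and can a learner attain that amount without knowing them?*

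### 1.1 Our directions and contributions

*Our main result is that the price of not knowing the spectra is exactly of order $\alpha(n)$.* The price drops to a constant when the restriction on the spectra ignores the order of the rounds. Bounds on rank or Frobenius norm are of this kind, whether imposed in each round or on average.

*We also determine the minimax regret for every prescribed sequence of spectra.* It is the value of a longest-path problem whose coordinates are time and the logarithm of the eigenvalue index. Evaluating it on a Frobenius ball recovers the main theorem of [BL26].

## 2 Technical results

### 2.1 Background: Online learning of quantum states

Let $d=2^n$, and let $\mathrm D_d$ be the set of density operators on $\mathbb C^d$. We use the protocol of [BL26]. In round $t$ the learner announces $\rho_t\in\mathrm D_d$. The adversary then reveals an effect $0\preceq E_t\preceq\mathbb 1$ and a convex $L$-Lipschitz loss $\ell_t:[0,1]\to\mathbb R$. The regret is

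$$R_T=\sum_{t=1}^T\ell_t(\operatorname{tr}E_t\rho_t)-\min_{\rho\in\mathrm D_d}\sum_{t=1}^T\ell_t(\operatorname{tr}E_t\rho).$$

**Related works.** The closest result is [BL26], which improves the $O(LB\sqrt T)$ bound of Chen and Wang [CW20] using Schatten-norm mirror descent. Its classical precursor is the $\Theta(\sqrt{T\log s})$ bound of Kwon and Perchet [KP16] for $s$-sparse gains. They also adapt to an unknown maximal sparsity.

Gong, Li, Wang and Zhang [GLWZ25] adapt to the spectrum of the comparator rather than that of the effects. Negrea et al. [NBC+21] design separable regularizers for the classical version of that goal. For a fixed symmetric set of losses, near-optimal regularizers are known to exist [SST11, GSJ24]. Those results do not give an explicit rate for our classes, nor do they address an unknown sequence of constraints. Ideas borrowed in the proofs are credited where they are used.

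### 2.2 Our results

For a Hermitian $X$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and a *level* $m\in\{0,\dots,n-1\}$, put

$$s_m(X)=\lambda_{2^m}-\lambda_{d+1-2^m}.$$

These are the dyadic entries of the spectral spread [KA10]. They are nonnegative and nonincreasing in $m$.

A *path* is a sequence of levels $m_1\ge\dots\ge m_T$. For a nonnegative array $a=(a_{t,m})$, define

$$V(a)=\max_{\text{paths}}\ \sum_{m=0}^{n-1}\Big(\sum_{t:\,m_t=m}a_{t,m}^2\Big)^{1/2}.$$

Let $V^{\rm sym}(a)$ be the maximum of $V$ over all reorderings of the rounds. We write $V_T$ and $V_T^{\rm sym}$ for these values when $a_{t,m}=s_m(E_t)$.

Let $A_0(x)=x+1$ and $A_{k+1}(x)=A_k^{(x+1)}(x)$, where the superscript denotes iteration. The inverse Ackermann function is

$$\alpha(n)=\min\{k\ge1:A_k(1)\ge n\}.$$

**Theorem 2.1 (Tight regret for unknown spectra).**

(a) There is a universal constant $C$ and a deterministic learner, given only $n$, such that for all $L$, all $T$ and all sequences of effects and losses,

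$$R_T\le CL\min\{\alpha(n)V_T,\ V_T^{\rm sym}\}.$$

(b) For every $n$ there is a horizon $T$ with the following property. For every randomized learner, even one that knows $L$ and $T$, some fixed sequence of diagonal effects and linear losses has $V_T>0$ and

$$\mathbb E R_T\ge\tfrac1{72}\,\alpha(n)LV_T.$$

This is proved in Section 5. The next theorem, proved in Section 4, identifies the benchmark.

**Theorem 2.2 (Tight minimax regret for prescribed spectra).** Suppose that $L$ and the spectra of $E_1,\dots,E_T$ are fixed and known, and that the adversary chooses the eigenbases and the losses. The minimax regret $\mathcal R^*$ satisfies

$$\frac{LV_T}{2\sqrt2}\le\mathcal R^*\le52\,LV_T.$$

For the upper bound, it suffices to learn the spectrum of $E_t$ just before round $t$.

**Remark 2.3.** Together, the theorems show that the best ratio $R_T/\mathcal R^*$ an uninformed learner can guarantee is $\Theta(\alpha(n))$. The order of the measurements matters: reversing it can change $V_T$ by a factor $\Omega(\log n)$. Thus the first bound in Theorem 2.1(a) can be much smaller than the second.

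**Corollary 2.4 (Tight minimax regret for invariant classes).** Let $\mathcal E$ be any nonempty set of effects closed under unitary conjugation, and let $\bar s_m=\sup_{E\in\mathcal E}s_m(E)$. The minimax regret for effects in $\mathcal E$ is

$$\Theta\Bigg(L\sqrt{T\sum_{m<\min\{n,T\}}\bar s_m^{\,2}}\Bigg),$$

with universal constants. The learner of Theorem 2.1 attains it for all $\mathcal E$ simultaneously. For the class $\|E\|_F\le B$, the sum is $\Theta(\min\{n,T,\ln(1+B^2)\})$.

**Corollary 2.5 (Average Frobenius norm).** The same learner has $R_T=O\big(L\sqrt{T\ln(1+\bar B^2)}\big)$, where $\bar B^2=\frac1T\sum_t\|E_t\|_F^2$.

Table 1 compares the bounds. In it, a *noisy test* is a unitary conjugate of $(|0\rangle\langle0|+\varepsilon|1\rangle\langle1|)^{\otimes n}$ with $0<\varepsilon\le\frac12$. Appendix A proves the corollaries, the examples and the claim about order.

| Admissible effects | Main theorem of [BL26] | This work |
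|---|---|---|
| Frobenius norm at most $B$ | $O(L\sqrt{T\ln(1+B^2)})$, tuned to $B,L,T$ | $\bar B$ in place of $B$, no tuning |
| Noisy tests, $T\ge n\ge3$ | $O(L\sqrt{T(1+\varepsilon^2n)})$ | $\Theta(L\sqrt{T(1+\varepsilon^2\ln n)})$ |
| Eigenvalues $\lambda_k=1/\log_2(2k)$ | $O(L\sqrt{nT})$ | $\Theta(L\sqrt T)$ |
| Any sequence of spectra | Depends on the largest norm | Within the optimal factor $\Theta(\alpha(n))$ of $\mathcal R^*$ |

*Table 1: Regret guarantees for several kinds of effects.*

## 3 Preliminaries and notation

### 3.1 States, effects, and norms

We write $\langle X,Y\rangle=\operatorname{tr}XY$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$.

Let $\gamma_t$ be the subgradient of least modulus of $\ell_t$ at $\operatorname{tr}E_t\rho_t$. Set $X_t=-\gamma_tE_t$ and $S_t=\sum_{\tau\le t}X_\tau$. Then $s_m(X_t)\le Ls_m(E_t)$, and convexity gives

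$$R_T\le\max_{\rho\in\mathrm D_d}\sum_t\langle X_t,\rho-\rho_t\rangle.\tag{1}$$

All our upper bounds control the right side of (1). It is subadditive over time intervals, and round $t$ contributes at most $s_0(X_t)$.

The functional $V$ is homogeneous, subadditive and monotone in the entries. Deleting rounds does not increase it, and $\sum_ta_{t,0}^2\le V(a)^2$. If the rows of $a$ are nonincreasing and a path uses at most $N$ levels on a set $I$ of rounds, then by Cauchy–Schwarz those rounds contribute at most

$$\Big(N\sum_{t\in I}a_{t,0}^2\Big)^{1/2}.\tag{2}$$

### 3.2 Divergence inequality

For a differentiable convex $F$, let $D_F(\rho,\sigma)=F(\rho)-F(\sigma)-\langle\nabla F(\sigma),\rho-\sigma\rangle$. If $\sigma$ maximizes $\langle S,\cdot\rangle-F$ on $\mathrm D_d$, first-order optimality gives, for every state $\rho$,

$$\langle S,\rho\rangle-F(\rho)\le\langle S,\sigma\rangle-F(\sigma)-D_F(\rho,\sigma).\tag{3}$$

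We use one Huber function for each level:

$$h_m(x)=\int_0^x\min\{4^my,1\}\,dy,\qquad H_m(\rho)=\operatorname{tr}h_m(\rho),\qquad G_m=H_m-H_{m-1},$$

with $h_{-1}=0$. Each $H_m$ is convex and has gradient $h_m'(\rho)$. On states, $G_m\ge0$ and $0\le H_m\le1$.

For $\delta,w\ge0$, put $\phi(\delta,w)=\sqrt{\delta(\delta+2w)}\ge\delta$. This function is monotone, concave and homogeneous, and hence superadditive.

**Lemma 3.1.** Let $X$ be Hermitian with $s_m(X)\le\phi(\delta_m,w_m)$ at every level. For all states $\rho,\sigma$,

$$\langle X,\rho-\sigma\rangle\le\sum_{m<n}\Big[8w_mD_{H_m}(\rho,\sigma)+11\delta_m\big(G_m(\rho)+G_m(\sigma)\big)+2^{1-m}\delta_m\Big].$$

*Proof.* Let $J_m=[\lambda_{d+1-2^m}(X),\lambda_{2^m}(X)]$ for $m<n$, and let $J_n=\{\mu\}$ for some $\mu\in J_{n-1}$. Form $X^{(m)}$ by moving each eigenvalue of $X$ to the nearest point of $J_m$ and then subtracting $\mu$. Thus $X^{(0)}=X-\mu\mathbb 1$, $X^{(n)}=0$ and $\|X^{(m)}\|_\infty\le s_m(X)$.

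Put $u_m(x)=\min\{x,4^{-m}\}$ and $U_m=u_m(\rho)-u_m(\sigma)$. Since $U_0=\rho-\sigma$ is traceless, telescoping gives

$$\langle X,\rho-\sigma\rangle=\sum_{m<n}\Big[\langle X^{(m)},U_m-U_{m+1}\rangle+\langle X^{(m)}-X^{(m+1)},U_{m+1}\rangle\Big].\tag{4}$$

Fix $m$. Write $s=s_m(X)$, $\beta=4^{-m}$, $Y=U_m-U_{m+1}$, $Z=U_{m+1}$ and $D=D_{H_m}(\rho,\sigma)$.

The operator $X^{(m)}-X^{(m+1)}$ has at most $2^{m+1}$ eigenvalues of each sign. The positive ones are at most $\max J_m-\max J_{m+1}$. The negative ones have modulus at most $\min J_{m+1}-\min J_m$. These two bounds sum to at most $s$. Hence the $m$th term of (4) is at most $s\Lambda$, where

$$\Lambda=\|Y\|_1+\min\{2^{m+1}\|Z\|_\infty,\ 2^{(m+1)/2}\|Z\|_F\}.$$

Let $\kappa=(\|u_m(\rho)\|_F^2+\|u_m(\sigma)\|_F^2)/\beta$ and $b=\kappa+2^{-m-1}$. The function $f=u_m-u_{m+1}=(u_m-\beta/4)_+$ satisfies $0\le f\le u_m^2/\beta$, and it vanishes unless $u_m>\beta/4$. Therefore $\|Y\|_1\le\kappa$ and $\operatorname{rank}Y\le16\kappa/\beta$. Since also $\|Z\|_\infty\le\beta/4$, we get $\Lambda\le b$.

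Next we use the eigenbasis expansion familiar from Klein's inequality. Let $p_i$ and $q_j$ be the eigenvalues of $\rho$ and $\sigma$, and let $c_{ij}$ be the squared overlaps of their eigenvectors. For any real function $g$,

$$\|g(\rho)-g(\sigma)\|_F^2=\sum_{i,j}c_{ij}\big(g(p_i)-g(q_j)\big)^2,\qquad D=\sum_{i,j}c_{ij}D_{h_m}(p_i,q_j).$$

The derivative $h_m'=u_m/\beta$ is $1/\beta$-Lipschitz, so $D_{h_m}(p,q)\ge(u_m(p)-u_m(q))^2/(2\beta)$. Moreover, $u_m=f+u_{m+1}$ is a sum of two nondecreasing functions. It follows that $\|Y\|_F^2+\|Z\|_F^2\le2\beta D$. By Cauchy–Schwarz,

$$\Lambda^2\le(16\kappa/\beta+2^{m+1})\cdot2\beta D\le32bD.$$

The two estimates on $\Lambda$ give

$$(s\Lambda)^2\le\delta_m^2b^2+64\delta_mw_mbD\le(4\delta_mb+8w_mD)^2.$$

Finally, $h_m-h_{m-1}$ is nondecreasing on $[0,1]$ and is at least $3x^2/(8\beta)$ on $[0,\beta]$. Thus $4\kappa\le\frac{32}3(G_m(\rho)+G_m(\sigma))$. Summing over $m$ proves the lemma. ∎

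## 4 Tight minimax regret for prescribed spectra

### 4.1 Upper bound by multiscale regularization

A *certificate* for an array $a$ is a pair of nonnegative arrays $P_t(m),\delta_t(m)$, indexed by $0\le m\le n$, with these properties:

- $P_0=0$ and $P_t(n)=\delta_t(n)=0$;
- the slopes $w_t(m)=P_t(m)-P_t(m+1)$ are nonnegative;
- for $t\ge1$ and $m<n$,

$$\delta_t(m)\le P_t(m)-P_{t-1}(m),\qquad a_{t,m}\le\phi\big(\delta_t(m),w_{t-1}(m)\big).$$

In all our certificates, row $t$ is computed from the first $t$ rows of $a$. Since $\phi$ is superadditive, a sum of certificates certifies the sum of the arrays.

Given a certificate, define

$$\Psi_t=\sum_{m<n}P_t(m)G_m=\sum_{m<n}w_t(m)H_m,\qquad\theta_t(m)=\Big(\sum_{\tau\le t}\big(\delta_\tau(m)-\delta_\tau(m+1)\big)^2\Big)^{1/2}.$$

The function $\Psi_t$ is convex and takes values in $[0,P_t(0)]$ on states. The quantity $\operatorname{Jump}(\delta)=\sum_{m<n}\theta_T(m)$ is subadditive in $\delta$.

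> **Algorithm 1.** In round $t$, output a maximizer over $\mathrm D_d$ of one of the following objectives.
>
> *Informed version*, when $P_t$ is already available: $\ \langle S_{t-1},\cdot\rangle-11(\Psi_{t-1}+\Psi_t)$.
>
> *Blind version*: $\ \langle S_{t-1},\cdot\rangle-F_{t-1}$, where $F_t=22\Psi_t+11\sum_m\theta_t(m)H_m^2$.

Both regularizers are convex and unitarily invariant. An update therefore needs one diagonalization and a convex program over the simplex.

**Proposition 4.1 (Master bound).** Suppose $(P,\delta)$ certifies an array with $a_{t,m}\ge s_m(X_t)$. The informed version has regret at most $26P_T(0)$. The blind version has regret at most $26P_T(0)+22\operatorname{Jump}(\delta)$.

*Proof.* Let $\eta_t=\sum_m2^{1-m}\delta_t(m)$, so that $\sum_t\eta_t\le4P_T(0)$. Let $\Delta_t=\sum_m\delta_t(m)G_m$, so that $\Delta_t\le\Psi_t-\Psi_{t-1}$ on states. Lemma 3.1 gives

$$\langle X_t,\rho-\rho_t\rangle\le8D_{\Psi_{t-1}}(\rho,\rho_t)+11\Delta_t(\rho)+11\Delta_t(\rho_t)+\eta_t.\tag{5}$$

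*Informed version.* Let $\Phi_t$ be the maximum of $\langle S_t,\cdot\rangle-22\Psi_t$, attained at $\rho$. By (3) and then (5),

$$\begin{aligned}\Phi_t&\le\Phi_{t-1}+\langle X_t,\rho\rangle-11\big[D_{\Psi_{t-1}}(\rho,\rho_t)+\Delta_t(\rho)+\Delta_t(\rho_t)\big]\\&\le\Phi_{t-1}+\langle X_t,\rho_t\rangle+\eta_t.\end{aligned}$$

Sum over $t$, using $\Phi_0=0$ and $\max_\rho\langle S_T,\rho\rangle\le\Phi_T+22P_T(0)$.

*Blind version.* Put $x_m=|\delta_t(m)-\delta_t(m+1)|$ and $y_m=|H_m(\rho)-H_m(\rho_t)|\le1$. Summation by parts gives $\Delta_t(\rho_t)\le\Delta_t(\rho)+\sum_mx_my_m$.

We absorb the last sum by square-root tuning, as in scale-free learning [OP18]. Since $y_m^2+(1-y_m^2)^2\le1$, Cauchy–Schwarz gives

$$x_my_m+\theta_{t-1}(m)(1-y_m^2)\le\theta_t(m).$$

Also, $D_{H_m^2}(\rho,\rho_t)=y_m^2+2H_m(\rho_t)D_{H_m}(\rho,\rho_t)\ge y_m^2$. Thus (5) implies

$$\langle X_t,\rho-\rho_t\rangle\le D_{F_{t-1}}(\rho,\rho_t)+(F_t-F_{t-1})(\rho)+\eta_t',$$

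where $\eta_t'=\eta_t+11\sum_m(\theta_t(m)-\theta_{t-1}(m))$.

Now let $\Phi_t$ be the maximum of $\langle S_t,\cdot\rangle-F_t$. By (3), $\Phi_t\le\Phi_{t-1}+\langle X_t,\rho_t\rangle+\eta_t'$. Sum over $t$ and use $F_T\le22P_T(0)+11\operatorname{Jump}(\delta)$. ∎

We build a certificate by a recursion modeled on the Hamilton–Jacobi equation for longest chains [CEH14]. Set $Q_0=0$ and $Q_t(n)=0$. With $w=Q_{t-1}(m)-Q_{t-1}(m+1)$, define

$$\delta_t(m)=\sqrt{w^2+a_{t,m}^2}-w,\qquad Q_t(m)=\max\{Q_t(m+1),\ Q_{t-1}(m)+\delta_t(m)\}.\tag{6}$$

**Lemma 4.2.** The pair $(Q,\delta)$ certifies $a$. Moreover, $\delta_t(m)\le a_{t,m}$ and $Q_T(0)\le2V(a)$.

*Proof.* The first two claims follow from $\phi(\delta_t(m),w)=a_{t,m}$. For the third, fix a level $m$ and a time $t^*$, and put

$$r_t=\Big(\sum_{t<\tau\le t^*}a_{\tau,m}^2\Big)^{1/2},\qquad M=\max_{0\le t\le t^*}\big[Q_t(m+1)+2r_t\big].$$

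We show by induction that $Q_t(m)\le M-r_t$ for $t\le t^*$. This holds at $t=0$. The first entry of the maximum in (6) is at most $M-2r_t$.

The second entry is $g+\sqrt{(q-g)^2+a_{t,m}^2}$, where $g=Q_{t-1}(m+1)\le q=Q_{t-1}(m)$. This expression is nondecreasing in $g$, and in $q$ when $q\ge g$. Raising $q$ to $M-r_{t-1}$ and then $g$ to $M-2r_{t-1}$ bounds it by

$$M-2r_{t-1}+\sqrt{r_{t-1}^2+a_{t,m}^2}\le M-\sqrt{r_{t-1}^2-a_{t,m}^2}=M-r_t.$$

The inequality uses concavity of the square root.

Hence $Q_{t^*}(m)\le Q_t(m+1)+2r_t$ for some $t\le t^*$. Applying this for $m=0,1,\dots,n-1$, starting from $t^*=T$, traces a path backwards and gives $Q_T(0)\le2V(a)$. ∎

Taking $a_{t,m}=Ls_m(E_t)$ in the informed version proves the upper bound of Theorem 2.2.

### 4.2 Lower bound

We adapt the block argument with random labels from [BL26]. Here each block acts on the basis states that survived the earlier blocks.

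Fix a path attaining $V_T$, and let $I_m=\{t:m_t=m\}$. Use the losses $\ell_t(z)=-L\epsilon_tz$, where the $\epsilon_t$ are independent uniform signs. Let $K_n$ be the set of all computational basis states.

For $m=n-1,\dots,0$, split $K_{m+1}$ by a fixed rule into halves $K^+$ and $K^-$ of size $2^m$. For $t\in I_m$, take $E_t$ diagonal, with its $2^m$ largest eigenvalues on $K^+$ and its $2^m$ smallest on $K^-$. Its averages on the two halves are $c_t\pm g_t/2$, where $c_t$ and $g_t\ge s_m(E_t)$ depend only on the prescribed spectrum. After the block, let $K_m$ be the half indicated by the sign of $Z_m=\sum_{t\in I_m}\epsilon_tg_t$, breaking ties with a fair coin.

The learner's expected loss is zero. Write $K_0=\{x\}$. The choices of halves are independent and uniform, so $x$ is uniform on $K_m$ given the history up to the choice of $K_m$. Therefore

$$\mathbb E\sum_{t\in I_m}\epsilon_t\langle x|E_t|x\rangle=\tfrac12\mathbb E|Z_m|\ge\frac1{2\sqrt2}\Big(\sum_{t\in I_m}s_m(E_t)^2\Big)^{1/2}.$$

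The last step is Khintchine's inequality, $\mathbb E|\sum_t\epsilon_tg_t|\ge\|g\|_2/\sqrt2$ [Sza76]. Summing over $m$ gives $\mathbb ER_T\ge LV_T/(2\sqrt2)$. For each learner, some realization of the signs and coins achieves at least this average. ∎

## 5 Tight regret for unknown spectra

Write $\alpha=\alpha(n)$. For integers $x\ge1$, the value $A_k(x)$ is increasing in both $k$ and $x$.

### 5.1 Upper bound by Ackermann rounding

The blind version needs a certificate with small jump cost. We obtain one by averaging the small entries across levels and rounding the supports of the large entries to a sparse grid.

Let $a_{t,m}=s_m(X_t)$, extended by zero for $m\ge n$. Until the last step, assume $V(a)\le1$. Put

$$a'_{t,m}=\min\{a_{t,m},\ 2(m+1)^{-1/2}\}.$$

**Lemma 5.1 (Small entries).** The array $a'$ has a certificate with $P_T(0)\le8$ and jump cost $O(1)$.

*Proof.* Apply (6) to $a'$ to obtain $Q$, $\delta$ and the slopes $w$, all extended by zero for $m\ge n$. Then $Q_T(0)\le2$.

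Let $\Gamma_j=\{2^j-1,\dots,2^{j+1}-2\}$. For a sequence $f$, let $\bar f(m)$ be the average of $f$ over $\Gamma_j$ when $m\in\Gamma_{j+1}$, and set $\bar f(0)=f(0)$. For $m<n$, our certificate consists of $\bar\delta_t(m)$ and

$$P_t(m)=Q_t(m)+\bar Q_t(m)+\sum_{l\ge\max\{m,1\}}\bar w_t(l).$$

Both are set to zero at $m=n$.

If $\max\{m,1\}\in\Gamma_{j+1}$, the last sum is twice a fixed convex combination of $Q_t(2^j-1)$ and $Q_t(2^{j+1}-1)$. So all three terms are nondecreasing in $t$ and nonincreasing in $m$, and $P_T(0)=4Q_T(0)\le8$.

The second term gives $P_t(m)-P_{t-1}(m)\ge\bar\delta_t(m)$. The slope of $P_t$ at $m$ is at least $\bar w_t(m)$: use the first term when $m=0$ and the third otherwise. The rows of $a'$ are nonincreasing, so Jensen's inequality gives

$$a'_{t,m}\le\overline{a'_t}(m)\le\phi\big(\bar\delta_t(m),\bar w_{t-1}(m)\big).$$

Thus we have a certificate.

Let $z_{t,j}$ be the average of $\delta_t$ on $\Gamma_j$. Then $z_{t,j}\le2^{1-j/2}$ and $\sum_tz_{t,j}\le2$. Each row $\bar\delta_t$ is a sum over $j$ of $z_{t,j}$ times the indicator of an interval that does not depend on $t$. The jump cost is therefore at most

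$$2\sum_j\Big(\sum_tz_{t,j}^2\Big)^{1/2}\le4\sum_{j\ge0}2^{-j/4}=O(1).\qquad∎$$

**Lemma 5.2 (Large entries).** The array $a-a'$ has a certificate with

$$P_T(0)+\operatorname{Jump}(\delta)=O\big(\min\{\alpha,V^{\rm sym}(a)\}\big).$$

*Proof.* For $i\ge1$, call the pair $(t,i)$ *heavy* if $a_{t,4^i}>2^{-i}$. Its *end* $e$ is the least integer $e>i$ with $a_{t,4^e}\le2^{-i}$. Then

$$A_0(i)\le e\le4^{e-1}<n\le A_\alpha(i).$$

Its *color* is the $k\in\{0,\dots,\alpha-1\}$ with $A_k(i)\le e<A_{k+1}(i)$. Its *rounded end* $\hat e$ is the first iterate $A_k^{(c)}(i)$ that exceeds $e$. Here $2\le c\le i+1$, so for each $i$ at most $i\alpha$ rounded ends are possible. By construction,

$$A_k(i)\le e<\hat e\le A_k(e).\tag{7}$$

A similar classification of pairs by iterates appears in the study of regressive Ramsey numbers [KS99].

*The certificate.* For $m<n$, define

$$\delta_t(m)=\sum_{i:\,(t,i)\text{ heavy}}2^{1-i}\,\mathbf 1[4^i\le m<4^{\hat e}],\qquad P_t(m)=\max\{P_t(m+1),\ P_{t-1}(m)+\delta_t(m)\}.$$

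Suppose $a_{t,m}>2(m+1)^{-1/2}$. Since $a_{t,m}\le1$, there is an $i\ge1$ with $2^{-i}<a_{t,m}\le2^{1-i}$. Then $4^i\le m$, the pair $(t,i)$ is heavy, and $m<4^e$. Hence $\delta_t(m)\ge a_{t,m}$. As $\phi(\delta,w)\ge\delta$, the pair $(P,\delta)$ certifies $a-a'$.

*A packing bound.* Call a list of heavy pairs from distinct rounds *packed* if $i'<e$ whenever a pair with end $e$ precedes a pair $(t',i')$. We claim that every packed list satisfies

$$\sum2^{-i}\le V^{\rm sym}(a),\qquad\text{and}\qquad\sum2^{-i}\le1\ \text{ if the list is chronological.}\tag{8}$$

Consider a member $(t,i)$ with end $e$. Every later member has $a_{t',0}>2^{1-e}$. Since $\sum_\tau a_{\tau,0}^2\le1$, the number $l$ of later members is less than $4^{e-1}$. Thus $l<n$ and $a_{t,l}>2^{-i}$. Assign level $l$ to round $t$. These levels strictly decrease along the list, so they extend to a path for any ordering of the rounds that is consistent with the list. This proves (8).

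*The bound $P_T(0)\le8\alpha$.* Unrolling the recursion gives $P_T(0)=\sum_t\delta_t(m_t)$ for some path. For each round with $\delta_t(m_t)>0$, select the contributing pair with the least index $i_t$, and denote its end and rounded end by $e_t$ and $\hat e_t$. Then $\delta_t(m_t)\le4\cdot2^{-i_t}$. For two such rounds $t<t'$, we have $4^{i_{t'}}\le m_{t'}\le m_t<4^{\hat e_t}$, so $i_{t'}<\hat e_t$.

Write $t\prec t'$ if $t<t'$ and $e_t\le i_{t'}$. Three rounds $t\prec t'\prec t''$ of one color $k$ would give, by (7),

$$i_{t''}<\hat e_t\le A_k(e_t)\le A_k(i_{t'})\le e_{t'}\le i_{t''},$$

which is impossible. Split each color into the rounds that have a $\prec$-predecessor of that color and those that do not. Neither part contains two related rounds, so both are chronological packed lists. There are at most $2\alpha$ parts, and (8) gives $P_T(0)\le8\alpha$.

*The jump cost.* The $N_i$ heavy pairs with a given index $i$ form a chronological packed list, so $N_i\le2^i$. Their intervals share one left endpoint and have at most $i\alpha$ right endpoints. By subadditivity and Cauchy–Schwarz,

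$$\operatorname{Jump}(\delta)\le\sum_{i\ge1}2^{1-i}\big(\sqrt{N_i}+\sqrt{i\alpha N_i}\big)=O(\sqrt\alpha).$$

*The bound by $V^{\rm sym}$.* From each round with a heavy pair, take the pair of least index. Listed by nonincreasing index, these pairs are packed. By (8), the sum of $2^{1-i}$ over all heavy pairs is at most $4V^{\rm sym}(a)$. This sum bounds $P_T(0)$, and twice this sum bounds $\operatorname{Jump}(\delta)$. ∎

**Proof of Theorem 2.1(a).** Add the two certificates, apply Proposition 4.1, and rescale. For each $v>0$ this gives a blind learner whose regret is

$$O\big(\min\{\alpha v,\ v+V^{\rm sym}(a)\}\big)\qquad\text{whenever }V(a)\le v.\tag{9}$$

We remove $v$ by doubling. Let $a^{\le t}$ denote the first $t$ rows of $a$, and put $W_t=\min\{\alpha V(a^{\le t}),V^{\rm sym}(a^{\le t})\}$. This quantity is nondecreasing and is at least $a_{t,0}$.

While $W_{t-1}=0$, play any state. These rounds cost at most $W_T$ in total. Afterwards, in round $t$, let $u$ be the least element of $\{2^j:j\in\mathbb Z\}$ with $u\ge W_{t-1}$. Set $v=u/\alpha$ if $\alpha V(a^{\le t-1})\le u$, and $v=u$ otherwise. Run the learner of (9), restarting it whenever $(u,v)$ changes. Each value of $u$ accounts for at most two runs.

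Consider a run without its last round. Either its array has $V\le v=u/\alpha$, or it has $V\le V^{\rm sym}\le v=u$. In both cases (9) bounds its regret by $O(u)$. The last round $t$ costs at most $W_t$, which is at most the next run's $u$, or equals $W_T$ if $t=T$.

All values of $u$ are at most $2W_T$, so the total regret is $O(W_T)$. Finally, $a_{t,m}\le Ls_m(E_t)$, which gives the stated bound. ∎

### 5.2 Lower bound

We prove Theorem 2.1(b), taking $L=1$ by scaling. For $\alpha\le4$ it follows from Section 4.2. Otherwise, let $k=\lfloor(\alpha-3)/2\rfloor\ge\alpha/6$. The adversary will run $k$ nested binary searches over ranks, each resembling the classical adversary for threshold functions [Lit88].

**Available ranks.** Define $f_0(x)=x+1$ and $f_{j+1}(x)=f_j^{(2^x)}(x)$. We claim that $f_j\le A_{2j+2}$. This holds for $j=0$. If $f_j\le A_l$ with $l\ge2$, then $y=A_l(x)\ge2^x$, and

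$$f_{j+1}(x)\le A_l^{(y+1)}(y)=A_{l+1}(y)\le A_{l+1}^{(2)}(x)\le A_{l+2}(x).$$

This proves the claim. In particular, $f_k(1)\le A_{\alpha-1}(1)<n$.

Label the basis states by $0,\dots,2^n-1$. A *window* $[y,z)$ stands for the basis states with labels in $[2^y,2^z)$.

**Trials.** Fix a large integer $M\ge2$. Let $\Pi$ be the projector onto a window. A *trial of size $1/x$* on that window lasts at most $M$ rounds. In each round, independently:

- With probability $1/M$, the adversary plays $E_t=\Pi/x$ and $\ell_t(z)=z$. This is a *crash*, and it ends the trial.
- Otherwise, it plays $E_t=\Pi/(x(M-1))$ and $\ell_t(z)=-z$.

Every prediction has conditional expected loss zero. The trial *succeeds*, meaning that no crash occurs, with probability $(1-1/M)^M\ge\frac14$. In that case every basis state in the window has total loss at most $-1/x$ during the trial.

**Phases.** Start with the window $[1,f_k(1))$. A phase that begins with $[x,f_{j+1}(x))$ divides it into the $2^x$ cells

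$$\big[f_j^{(c)}(x),\ f_j^{(c+1)}(x)\big),\qquad0\le c<2^x.$$

It then repeats the following step $x$ times. Run a trial of size $1/x$ on the lower half of the remaining cells. Keep that half after a success, and keep the upper half after a crash.

One cell $[x',f_j(x'))$ remains, and the next phase starts from it. There are $k$ phases and at most $kn$ trials. Pad the sequence with zero effects to length $T=knM$.

**The regret is large.** A basis state in the final window belongs to every successful trial and to no crashed trial. Its expected loss is at most $-\frac14$ per phase. Hence $\mathbb ER_T\ge k/4$.

**The benchmark is small.** We show that $V_T\le3$ for every outcome. By (2), the rounds without a crash contribute at most $\sqrt{kn^2M}/(M-1)$, which is at most $\frac12$ for large $M$.

Suppose a phase has $c$ crashes and moves the left endpoint from $x$ to $x'$. Then $c\le x$ and $x'\ge x+c$. The squared sizes of its crashes therefore sum to

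$$\frac c{x^2}\le2\Big(\frac1x-\frac1{x'}\Big).\tag{10}$$

Each crashed window lies to the left of $x'$. Its effect thus has rank below $2^{x'}$, and so $s_m=0$ for all $m\ge x'$.

Now fix a path, and consider the first phase in which it collects a nonzero entry from a crash. Let $x'$ be the left endpoint after that phase. The crashes of that phase contribute at most the sum of their sizes, which is at most $1$. From then on the path uses only levels below $x'$. By (10), the squared sizes of all later crashes sum to at most $2/x'$. By (2), they contribute at most $\sqrt2$. Thus $V_T\le\frac12+1+\sqrt2<3$.

The first effect is a nonzero multiple of a proper projector, so $V_T>0$. Averaging over the adversary's coins gives a fixed sequence with

$$\mathbb ER_T\ge\frac k4\ge\frac{\alpha V_T}{72}.\qquad∎$$

## 6 AI disclosure

This paper, including its proofs, was produced by an AI system. It has not been independently refereed.

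## A Regret for specific classes of effects

**Proof of Corollary 2.4.** Let $\Sigma=\sum_{m<\min\{n,T\}}\bar s_m^2$. The case $\Sigma=0$ is trivial, so assume $\Sigma>0$.

A path that spends $T_m$ rounds at level $m$ has value at most $\sum_m\bar s_m\sqrt{T_m}$. It uses at most $T$ levels, and $\bar s_m$ is nonincreasing. Hence $V_T^{\rm sym}\le\sqrt{T\Sigma}$, and Theorem 2.1(a) gives the upper bound.

For the lower bound, put $x_m=T\bar s_m^2/\Sigma$ for $m<\min\{n,T\}$. Summing over these levels,

$$\sqrt{T\Sigma}=\sum_m\bar s_m\sqrt{x_m}\le\sum_m\bar s_m\sqrt{\lfloor x_m\rfloor}+\sum_m\bar s_m.$$

Both allocations $T_m=\lfloor x_m\rfloor$ and $T_m=1$ use at most $T$ rounds, and one of them has value at least $\frac12\sqrt{T\Sigma}$. In the block at level $m$, prescribe a spectrum from $\mathcal E$ that nearly attains $\bar s_m$. Then apply Theorem 2.2.

For the Frobenius ball, $s_m(E)\le\lambda_{2^m}(E)\le\min\{1,B2^{-m/2}\}$, with equality for a multiple of a projector of rank $2^m$. Summing the squares gives the stated order. ∎

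**Proof of Corollary 2.5.** Let $k=\lfloor\log_2(1+\bar B^2)\rfloor$. Use (2) on the levels below $k$, and use $s_m(E_t)\le2^{-m/2}\|E_t\|_F$ on the others. This gives

$$V_T^{\rm sym}\le\sqrt{kT}+\bar B\sqrt T\sum_{m\ge k}2^{-m/2}.$$

The claim follows from $2^{-k}\bar B^2\le2\bar B^2/(1+\bar B^2)\le2\ln(1+\bar B^2)$. ∎

**Noisy tests.** The eigenvalue $\varepsilon^j$ has multiplicity $\binom nj$, so $B^2=(1+\varepsilon^2)^n$. At most $(n+1)^j$ eigenvalues exceed $\varepsilon^{j+1}$. Thus $s_m\le\varepsilon^{j+1}$ whenever $m>j\log_2(n+1)$, which gives $\Sigma=O(1+\varepsilon^2\ln n)$. Conversely, $s_0\ge\frac12$, and $s_m\ge\varepsilon-\varepsilon^{n-1}\ge\varepsilon/2$ whenever $2^m\le n+1$. This gives the matching lower bound.

**Slowly decaying spectra.** For $\lambda_k=1/\log_2(2k)$ we have $s_0\ge\frac12$ and $s_m\le1/(m+1)$, so $\Sigma=\Theta(1)$. The Schatten $p$-norm $M_p$ is at least $\max\{1,2^{n/p}/(n+1)\}$, so $\ln(1+B^2)=\Theta(n)$. The intermediate bound $LM_p\sqrt{(p-1)T}$ of [BL26] also depends on the dimension here. Splitting at $p=n/(2\log_2(n+1))$ shows that it is $\Omega(L\sqrt{Tn/\log(n+1)})$ for every $p\ge2$.

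**Dependence on order.** Let $J=\lfloor\log_2n\rfloor$. For $1\le j\le J$, let batch $j$ consist of $T_j=4^J2^{-j}$ projectors of rank $2^{2^j-1}$. These have $s_m=1$ for $m<2^j$ and $s_m=0$ otherwise.

If the batches arrive in decreasing order of $j$, spread batch $j$ evenly over the levels $2^{j-1}\le m<2^j$. This gives $V_T\ge J2^J/\sqrt2$.

If they arrive in increasing order, consider a path whose first nonzero entry lies in batch $j$. It has at most $2^j$ levels and $2T_j$ rounds left, so (2) gives $V_T\le\sqrt2\cdot2^J$. The two values differ by a factor of at least $J/2$.
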